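# An Exact Batch-Size Law for the Flattest Interpolants of a Bilinear Multimodal Recommender

Claude

*Autonomous unpublished manuscript*

***Abstract*—Batch-focused sharpness-aware minimization (BSAM) asks a multimodal recommender to be flat on every mini-batch. We study how the modalities change what the flattest models learn. We consider a bilinear recommender that adds a shared projection of item features to ID embeddings and fits low-rank ratings exactly under squared loss. There are $n_1$ users, $n_2\asymp n_1$ items, and $N$ uniformly sampled ratings, with $\log n\ll N/n\le n^{o(1)}$ for $n=n_1+n_2$. The governing batch size is $b^*=rN/(\sqrt{n_1}+\sqrt{n_2})^2$, where $r$ is the effective rank of the item kernel. Suppose that $r\le n^{1/4}$, the embedding dimension is much larger than $b^*\log n$, and the preferences and equal-norm features satisfy a balance condition. At batch size $b$ and noise-to-signal ratio $\sigma$, the overlap of the flattest models with the true preferences is then asymptotically $1-\sigma\sqrt{b/(b^*-b)}$ below $b^*/(1+\sigma^2)$, and zero above. Without noise, recovery is all-or-nothing at $b^*$. The failure occurs even for perfectly informative features, whereas the same model without features keeps overlap one up to batch size $n^{0.3}$. The results concern minimizers of the objective at vanishing radius, not training trajectories.**

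***Index Terms*—Flat minima, batch size, multimodal recommendation.**

## I. Introduction

A multimodal recommender has two kinds of parameters. An ID embedding belongs to one user or item, and few samples touch it. A modality projection is shared by the whole catalogue, and every sample touches it [2]. Recent work trains such models toward flat minima [1], [3]. Xu et al. [1] measure flatness on each batch, and they remark that multimodal information worsens the difficulties of sharpness-aware minimization (SAM) on sparse data. Their theorems concern convergence and gradient estimation, and leave this remark unexplained.

We therefore ask: *can adding a modality make the flattest recommender worse, and from which batch size?*

The answer comes from a competition between two ways of fitting a rating. In a small batch of sparse data, different samples use different ID embeddings, so their curvatures do not add. The shared projection makes them add whenever user embeddings are aligned, and learning common tastes aligns them. The sharpness cost of learning therefore grows with the batch. Memorization uses nearly orthogonal user embeddings and avoids this growth. We compute both costs with their exact constants.

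All results are for a wide bilinear model that interpolates uniformly sampled, sparse, low-rank ratings under squared loss (Assumptions 1 and 2). We make three contributions.

1. Under a balance condition, we find the limiting overlap between the flattest models and the truth as a function of batch size and noise (Theorem 1).
2. For bounded effective rank, we show that the same batch scale separates noiseless recovery from collapse without balance (Theorem 2).
3. We treat three other designs: an unperturbed projection, a deep encoder with an output bias, and a separate content branch (Section V).

## II. Preliminary

### A. Multimodal Recommendation Task

Each user–item pair is observed independently with probability $\pi$. Let $\Omega$ be the set of observed pairs, also viewed as a bipartite graph, and let $A$ be its indicator matrix. Put
$$N=\pi n_1n_2,\qquad D_1=\pi n_2,\qquad D_2=\pi n_1,\qquad \tau=\frac{\sqrt N}{\sqrt{n_1}+\sqrt{n_2}}.$$
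Thus $D_1,D_2$ are the expected user and item degrees, and $1/\tau=D_1^{-1/2}+D_2^{-1/2}$.

Item $i$ has a fixed vector $f_i$ that concatenates its visual and textual features. These vectors are the rows of $F$. The predicted score is
$$X_{ui}=p_u^\top q_i,\qquad q_i=e_i+Wf_i\in\mathbb R^d. \tag{1}$$
The parameters $\Theta$ are the vectors $p_u,e_i$ and the matrix $W$. We write $X=PQ^\top$. Because the $e_i$ are free, every pair $(P,Q)$ can be realized.

### B. Loss Function

Let $y_{ui}$ be the ratings. A batch $B$ is a uniformly random $b$-subset of $\Omega$, with loss $\mathcal L_B=\frac1{2b}\sum_{(u,i)\in B}(X_{ui}-y_{ui})^2$. The training loss is $\mathcal L_S=\mathbb E_B\mathcal L_B$. Following [1, (12)–(13)], let
$$\hat\epsilon\in\arg\max_{\|\epsilon\|\le\rho}\big(\mathcal L_B-|\mathcal L_B-\mathcal L_S|\,\mathcal L_S\big)(\Theta+\epsilon),$$
$$\mathcal J_\rho(\Theta)=\kappa\,\mathbb E_B\mathcal L_B(\Theta+\hat\epsilon)+(1-\kappa)\mathcal L_S(\Theta).$$
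BSAM has $\kappa=1$, and its mixed variant BSAM+ has $0<\kappa<1$.

### C. Flattest Interpolants

An *interpolant* is a model with $\mathcal L_S=0$. At an interpolant, the top Hessian eigenvalue of $\mathcal L_B$ is $\|K_B\|/b$. Here $\|\cdot\|$ is the operator norm, $K$ is the Gram matrix of the gradients $\nabla X_{ui}$ over $\Omega$, and $K_B$ is its restriction to $B$. We define
$$\Lambda_b(\Theta)=\mathbb E_B\|K_B\|.$$

*Lemma 1:* Fix the data and a continuously differentiable model that has an interpolant. Every limit point, as $\rho\to0$, of global minimizers of $\mathcal J_\rho$ is an interpolant that minimizes $\Lambda_b$ among interpolants.

This adapts the limiting-regularizer argument of [5]. We call an interpolant *flattest* if its $\Lambda_b$ is within a factor $1+o(1)$ of the infimum as $n\to\infty$. Its score matrix is denoted $\hat X$. Limits are in probability and hold for every choice of flattest interpolant.

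### D. Item Kernel and Generalization

When all features have the same norm, define
$$g=1+\|f_i\|^2,\qquad G=\frac{I+FF^\top}{g},\qquad r=\frac{n_2}{\|G\|},\qquad b^*=r\tau^2.$$
The item kernel $G$ has unit diagonal, and $r$ is its effective rank. Rescale $(P,Q)$ to $(g^{1/4}P,g^{-1/4}Q)$ and divide $K$ by $\sqrt g$. This changes neither the scores nor which models are flattest, and it gives
$$K_{(u,i),(v,j)}=\underbrace{\mathbf 1_{u=v}\,q_i^\top q_j}_{K^U}+\underbrace{G_{ij}\,p_u^\top p_v}_{K^I}. \tag{2}$$
We use this normalization throughout.

For the true preference matrix $M$, the *overlap* and the *mean absolute error* are
$$\omega(X)=\frac{\langle X,M\rangle}{\|M\|_F^2},\qquad \mathrm{MAE}(X)=\frac1{n_1n_2}\sum_{u,i}|X_{ui}-M_{ui}|.$$

## III. Existing Flatness Guarantees

### A. Dependence on Batch Size

Foret et al. [4] observed that measuring sharpness on smaller batches improves generalization. Wen, Ma, and Li [5] showed that SAM penalizes the Hessian trace at batch size one and the top eigenvalue at full batch. Andriushchenko and Flammarion [6] separated these two cases for diagonal linear networks. Intermediate sizes have been studied through linear stability [7] and diffusion approximations [8]. *L1:* These analyses do not compute the statistical performance of the flattest model as a function of $b$.

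### B. Flat Minima in Matrix Recovery

The closest statistical result is due to Ding et al. [9]. For matrix completion, they prove that minimizers of a scaled Hessian trace recover the target approximately in nuclear norm. *L2:* That guarantee needs on the order of $\sqrt{n\log n}$ noiseless ratings per user, and the trace corresponds to $b=1$. *L3:* Their model has no shared parameters, so the effect of a modality cannot appear.

## IV. The Batch-Size Law

### A. Assumptions

*Assumption 1 (Sparse ratings):* We have $n_1\asymp n_2$ and $\log n\ll N/n\le n^{o(1)}$. The ratings are $y=M+\xi$. The matrix $M=P_0Q_0^\top$ has fixed rank $k$, with $P_0^\top P_0=n_1I_k$, and the rows of $P_0,Q_0$ are uniformly bounded. The entries of $\xi$ are independent of each other and of $\Omega$. They are centered and uniformly bounded, with fixed variance $\sigma^2\ge0$.

*Assumption 2 (Features and width):* All $f_i$ have the same norm, $r\le n^{1/4}$, and $d\gg b^*\log n$.

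*Assumption 3 (Balance):* (i) Every row and column of $M$ has mean square one. (ii) $G\succeq(1-o(1))\mathbf 1\mathbf 1^\top/r$.

Part (i) holds for every $\pm1$ matrix. Part (ii) holds whenever $\mathbf 1$ is a top eigenvector of $G$. For example, it holds if feature similarities are nonnegative and have the same average for every item. The assumptions allow $d$ to be polylogarithmic in $n$.

### B. Main Results

*Theorem 1:* Under Assumptions 1–3, let $b/b^*\to\alpha\in[0,\infty]$, with $(\alpha,\sigma)\ne(1,0)$. Then
$$\omega(\hat X)\to t^*=\begin{cases}1-\sigma\sqrt{\dfrac{\alpha}{1-\alpha}},&\alpha<\dfrac1{1+\sigma^2},\\[2mm]0,&\text{otherwise.}\end{cases}$$
If $\sigma=0$ and $\alpha<1$, then also $\mathrm{MAE}(\hat X)\to0$.

*Theorem 2:* Let Assumptions 1 and 2 hold.

(i) If $r=O(1)$ or Assumption 3(ii) holds, then with high probability, for every $1\le b\le|\Omega|$,
$$\frac{\|\hat X\|_F^2}{n_1n_2}\le C\,\frac{b^*}{b}+o(1).$$

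(ii) If $\sigma=0$ and $b=o(b^*)$, then $\mathrm{MAE}(\hat X)\to0$.

Here and below, $C$ denotes constants independent of $n$ and $b$. All proofs are in the Appendix.

### C. Analysis

For finite $\alpha$, the proof shows that an interpolant with overlap $t$ has $\Lambda_b/(2\tau)$ asymptotically at least
$$\varphi_\alpha(t)=\sqrt\alpha\,|t|+\varsigma(t),\qquad \varsigma(t)=\sqrt{(1-t)^2+\sigma^2}. \tag{3}$$
The first term is the cost of learning $tM$. The second is the cost of memorizing the rest. We construct interpolants that attain the minimum of (3), which lies at $t^*$. Three observations follow.

- **Test error.** By Cauchy–Schwarz, the relative squared error $\|\hat X-M\|_F^2/\|M\|_F^2$ is asymptotically at least $(1-t^*)^2$. This bound equals $\sigma^2b/(b^*-b)$ until it reaches one, the error of predicting zero.
- **Perfect features fail too.** Split the items into $T$ equal groups, let $M$ be a $\pm1$ matrix whose columns depend only on the group, and let $f_i$ be the group indicator. The features then determine each item's preference column. Yet $r\to2T$, and the overlap is zero once a batch exceeds a constant multiple of one user's number of ratings.
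- **Mixing does not move the threshold.** By Lemma 1, the weight $\kappa$ and the second batch of BSAM+ play no role at vanishing radius.

For scale, $\tau^2$ lies between 1.8 and 3.0 on the five training sets of [1], where $b=2048$. Those datasets do not satisfy our assumptions, so this comparison is only indicative.

## V. Other Architectures

In this section we use Assumption 1 and $d\gg\tau^2\log n$. We address three questions.

### A. Is the Shared Projection Responsible? (RQ1)

Removing $W$ from the model gives (2) with $G=I$. Keeping $W$ but excluding it from the perturbation gives the same kernel.

*Corollary 1:* Let $G=I$, let Assumption 3(i) hold, and let $b\le n^{0.3}$. Then $\omega(\hat X)\to1$. If $\sigma=0$, then $\mathrm{MAE}(\hat X)\to0$.

Consider features with $r=O(1)$ and any batch size with $\tau^2\ll b\le n^{0.3}$. By Theorem 2(i), perturbing the projection changes the limiting overlap from one to zero.

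### B. Does a Deeper Encoder Help? (RQ2)

Let $q_i=e_i+W\phi_\vartheta(f_i)+c$, with all parameters perturbed. Assume that $\phi_\vartheta$ is continuously differentiable in $\vartheta$ and vanishes identically for some $\vartheta$. Networks with tanh or GELU activations qualify.

*Corollary 2:* Under Assumption 3(i), the conclusions of Theorem 1 hold for this model with $b^*=2\tau^2$, for arbitrary features and any depth.

The shared output bias $c$ alone sets this threshold.

### C. Does a Separate Content Branch Help? (RQ3)

As in VBPR [2], without its bias terms, let
$$X_{ui}=p_u^\top e_i+X^c_{ui},\qquad X^c_{ui}=a_u^\top Wf_i,$$
where $a_u$ is a second trainable user vector. The content score $X^c$ is the only score available for an item with no ID embedding.

*Theorem 3:* Let $\sigma=0$, $\|f_i\|=1$, and $n_2/\|FF^\top\|=O(1)$. With high probability, for every $b$,
$$\frac{\|\hat X^c\|_F^2}{n_1n_2}\le\frac Cb+o(1).$$
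If $b\le n^{0.3}$, then $\mathrm{MAE}(\hat X)\to0$.

For $1\ll b\le n^{0.3}$, this design recovers the preferences by switching the modality off. Permuting the features among items then changes the scores by $o(1)$ in mean square. Stability under feature changes can therefore mean that the features are unused.

## VI. Related Work

### A. Multimodal Recommender System

Mirror Gradient [3] and BSAM [1] motivate flatness by robustness to noisy or edited content. Ablations in [10] find that some recommenders, including VBPR, make little use of their features. Theorem 3 gives a setting in which flatness forces such behavior. Pretrained embeddings often lie in a narrow cone [11], which makes the effective rank small.

### B. Sharpness and Generalization

Flattest interpolants can generalize or fail, depending on the architecture and data [12], [13]. It is classical that a common input component creates a large Hessian eigenvalue [14]. We quantify how such an eigenvalue competes with memorization on a random batch.

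Our memorizing embeddings are weighted versions of the tree vectors used for the Alon–Boppana bound [15] and for vector colorings [16]. The step from nuclear norm to test error follows [17].

## VII. Conclusion

In a sparse bilinear model with balanced preferences and features, a shared modality projection limits the batch size at which flatness selects a useful recommender. The limit is $b^*/(1+\sigma^2)$, and we determined the overlap below it. Excluding the projection from the perturbation restores overlap one for $b\le n^{0.3}$.

With noise, our result gives only a lower bound on squared error. We do not treat ranking losses, graph propagation, skewed popularity, fixed radii, or the iterates of the one-step algorithm in [1].

## Appendix

### A. Proof of Lemma 1

Let $V_\rho=\mathbb E_B\max_{\|\epsilon\|\le\rho}\mathcal L_B(\Theta+\epsilon)$. There are finitely many batches, so all batch losses on the ball are $O(V_\rho)$. The subtracted term in the definition of $\hat\epsilon$ is therefore $O(V_\rho^2)$. Hence $\mathbb E_B\mathcal L_B(\Theta+\hat\epsilon)=(1+o(1))V_\rho$ whenever $V_\rho\to0$.

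At a fixed interpolant $\Theta'$, this gives $\mathcal J_\rho(\Theta')=\kappa\rho^2(\Lambda_b(\Theta')+o(1))/(2b)$. If minimizers $\Theta_\rho$ converge to $\Theta$, then $\mathcal J_\rho(\Theta_\rho)\to0$, so $\Theta$ interpolates.

Let $J_B$ be the Jacobian of the batch scores at $\Theta$. The residual vectors at $\Theta_\rho\pm\epsilon$ differ by $2J_B\epsilon+o(\rho)$, so one of them has norm at least $\|J_B\epsilon\|-o(\rho)$. Thus $\mathcal J_\rho(\Theta_\rho)\ge\kappa\rho^2(\Lambda_b(\Theta)-o(1))/(2b)$. It follows that $\Lambda_b(\Theta)\le\Lambda_b(\Theta')$. ∎

### B. Standard Tools

Assumption 1 is in force from now on, and statements about the data hold with high probability. Note that $D_1\asymp D_2\asymp\tau^2\gg\log n$.

**(T1)** By Chernoff bounds, all user degrees are $(1+o(1))D_1$ and all item degrees are $(1+o(1))D_2$. Under Assumption 3(i), fix $t$ with $\varsigma(t)>0$. The sum of $(y_{ui}-tM_{ui})^2$ over the edges at any user is then $(1+o(1))\varsigma(t)^2D_1$. The same holds at any item, with $D_2$.

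**(T2)** [18], [19]. Let $Z$ be an $n_1\times n_2$ matrix with independent, centered, uniformly bounded entries of variance $O(\pi)$. Suppose the variances sum to at most $\varsigma^2D_1$ in each row and $\varsigma^2D_2$ in each column. Then $\|Z\|\le(\varsigma+o(1))(\sqrt{D_1}+\sqrt{D_2})$, with high probability and in expectation.

**(T3)** [20]. Let $Y$ be a sum of independent positive semidefinite matrices of norm $O(1)$ and dimension $O(n)$, and let $\mu=\|\mathbb EY\|$. For each $\eta>0$, we have $\mathbb E\|Y\|\le(1+\eta)\mu+C_\eta\log n$. If $\mu\gg\log n$, then $\|Y\|\le(1+o(1))\mu$ with high probability. The expectation bound also holds for sampling without replacement [21].

**(T4)** [22]. Let a $d'\times m$ matrix have independent $\mathcal N(0,1/d')$ entries. Its singular values lie within $1\pm(\sqrt{m/d'}+\delta)$, except with probability $2e^{-d'\delta^2/2}$. If $m\log n=o(d')$, a union bound makes all singular values $1+o(1)$ for $n^{O(m)}$ such matrices at once.

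### C. Lower Bounds on Sharpness

Define
$$\mathsf p=\frac{\|P\|_F^2}{n_1},\qquad \mathsf q=\frac{\|Q\|_F^2}{n_2},\qquad \mathsf s=\frac{\|M^\top P\|_F^2}{n_1^2n_2}.$$

*Lemma 2:* Let $G\succeq0$ have unit diagonal and effective rank $r$. The following hold uniformly in $(P,Q)$.

(a) $\Lambda_b\ge(1-o(1))(\mathsf p+\mathsf q)$ for every $b$.

(b) If $r=O(1)$ or Assumption 3(ii) holds, then for every $b$,
$$\Lambda_b\ge\frac{b\|P\|^2}{3rn_1},\qquad\text{and hence}\qquad\frac{\|X\|_F^2}{n_1n_2}\le\frac{4r\Lambda_b^2}{b}. \tag{4}$$

(c) Under Assumption 3, if $1\ll b\ll N$, then $(1+o(1))\Lambda_b\ge\mathsf p+\mathsf q+(b/r)\mathsf s$.

*Proof:* (a) Use $\|K_B\|\ge\operatorname{tr}K_B/b$ and (T1).

(b) We choose $\psi$ with $\|\psi\|^2=n_2$ and $G\succeq(1-o(1))\psi\psi^\top/r$. Under Assumption 3(ii), take $\psi=\mathbf 1$. Otherwise take a top eigenvector, for which $G_{ii}=1$ gives $\psi_i^2\le r=O(1)$. In both cases, Chernoff bounds give $\sum_iA_{ui}\psi_i^2\ge D_1/2$ for all $u$.

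By the Schur product theorem,
$$\|K\|\ge\frac{1-o(1)}r\Big\|\sum_{(u,i)\in\Omega}\psi_i^2p_up_u^\top\Big\|\ge(1-o(1))\frac{D_1\|P\|^2}{2r}.$$
Now $\|K_B\|/b$ is the norm of the batch average of the outer products of the vectors whose Gram matrix is $K$. Jensen's inequality therefore gives $\Lambda_b/b\ge\|K\|/|\Omega|$, which proves the first bound. The second follows from (a) and $\|X\|_F\le\|P\|\|Q\|_F$.

(c) The matrix $T_{(u,i),(v,j)}=(MM^\top)_{uv}/n_2$ is positive semidefinite with unit diagonal. Hence $\|K_B\|\ge\langle K_B,T_B\rangle/b$. Averaging over $B$ gives
$$\Lambda_b\ge(1-\theta)\frac{\operatorname{tr}K}{|\Omega|}+\theta\frac{\langle K,T\rangle}{|\Omega|},\qquad\theta=\frac{b-1}{|\Omega|-1}.$$
The first term is $(1+o(1))(\mathsf p+\mathsf q)$.

Write the diagonal matrix of user degrees as $D_1(I+\mathcal E)$, where $\|\mathcal E\|=o(1)$. Assumption 3(ii) gives
$$\langle K,T\rangle\ge(1-o(1))\frac{D_1^2}{rn_2}\|M^\top(I+\mathcal E)P\|_F^2.$$
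We have $\|M^\top\mathcal EP\|_F\le o(1)\sqrt{n_1n_2}\|P\|$ and $\mathsf s\le\|P\|^2/n_1$. The second term is therefore at least $(b/r)(\mathsf s-o(1)\|P\|^2/n_1)$. By (b), the error is $o(\Lambda_b)$. ∎

*Lemma 3:* Let Assumptions 2 and 3 hold, and let $b/b^*\to\alpha<\infty$. Uniformly over interpolants with $\Lambda_b\le C\tau$, the overlap $\omega$ is bounded, and
$$\Lambda_b\ge2\tau\varphi_\alpha(\omega)-o(\tau),\qquad \Lambda_b\ge\mathsf p+2\tau\sqrt\alpha\,|\omega|-o(\tau). \tag{5}$$
With $\alpha$ replaced by zero, these conclusions hold for every $G$ and $b$ under Assumption 3(i) alone.

*Proof:* Define the centered matrices
$$Z_t=A\circ(y-tM)-\pi(1-t)M,$$
where $\circ$ is the entrywise product. By (T2),
$$\|Z_t\|\le(\varsigma(t)+o(1))\frac{N}{\tau\sqrt{n_1n_2}}. \tag{6}$$
Since $Z_t$ is affine in $t$ with coefficients of norm $O(\tau)$, a finite net makes (6) uniform on bounded intervals.

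An interpolant equals $y$ on $\Omega$. The law of large numbers for $\sum_\Omega y_{ui}^2$ and $\sum_\Omega y_{ui}M_{ui}$ gives
$$\langle Z_t,X\rangle=N\big[(1-t)(1-\omega)+\sigma^2+o(1)\big]. \tag{7}$$
By Lemma 2(a), the nuclear norm satisfies $\|X\|_*\le\|P\|_F\|Q\|_F=O(n\tau)$. Taking $t=0$ in (6) and (7) shows that $\omega$ is bounded.

Suppose $\alpha>0$. Let $\Pi$ be the projection onto the row space of $M$, and put $\mathsf q_1=\|\Pi Q\|_F^2/n_2$ and $\mathsf q_2=\mathsf q-\mathsf q_1$. Since $\langle X,M\rangle=\langle M^\top P,\Pi Q\rangle$, we have $|\omega|\le\sqrt{\mathsf s\mathsf q_1}$. Thus
$$\mathsf q_1+(b/r)\mathsf s\ge2\sqrt{b/r}\,|\omega|=2\tau\sqrt\alpha\,|\omega|+o(\tau). \tag{8}$$

Next, split $X=P(Q-\Pi Q)^\top+X\Pi$. By (4), $\|X\Pi\|_*\le\sqrt k\|X\|_F=O(n)$. Its contribution to (7) is $O(n\tau)=o(N)$. The other summand has nuclear norm at most $\sqrt{n_1n_2\mathsf p\mathsf q_2}$. Taking $t=\omega$ in (6) and (7) gives
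$$\varsigma(\omega)^2\le\varsigma(\omega)\sqrt{\mathsf p\mathsf q_2}/\tau+o(1).$$
Consequently,
$$\mathsf p+\mathsf q_2\ge2\tau\varsigma(\omega)-o(\tau). \tag{9}$$
Lemma 2(c), (8), and (9) prove (5).

For $\alpha=0$, take $\Pi=0$. Then (9) holds with $\mathsf q_2=\mathsf q$, and Lemma 2(a) suffices. ∎

### D. Flat Interpolants

Fix an integer $m$ with $\tau^2\ll m\le n^{0.3}$ and $m\log n\ll d$. Under Assumption 2, we can and do also take $m\gg b^*$. Put $d'=\lfloor d/3\rfloor$. We write $P_S$ and $Q_T$ for row submatrices. Embeddings *fit* an array $R$ if $p_u^\top q_i=R_{ui}$ on $\Omega$.

*Lemma 4:* Suppose each user's row of $R$ on $\Omega$ has Euclidean norm at most $\lambda$. Then $R$ can be fitted in dimension $d'$ so that:

- $\|Q_T\|^2\le2\lambda$ for every set $T$ of at most $m$ items;
- $\|P_S\|^2\le2\lambda$ for every set $S$ of at most $m$ users, no two of whom share an item.

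*Proof:* Draw independent $q_i\sim\mathcal N(0,I/d')$. By (T4), every such $Q_T$ has singular values $1+o(1)$. Let $p_u$ be the least-norm solution of its fewer than $m$ fitting equations. Then $\|p_u\|\le(1+o(1))\lambda$.

For users with disjoint item sets, the nonzero $p_u$ are independent and rotation invariant. Their directions are distributed as normalized independent Gaussian vectors. By (T4), $\|P_S\|\le(1+o(1))\lambda$ for all admissible $S$. Finally, multiply $Q$ by $\sqrt\lambda$ and divide $P$ by $\sqrt\lambda$. ∎

The next construction attains the constant in (9).

*Lemma 5:* Under Assumption 3(i), fix $t$ and $\eta>0$. There is a constant $L$ for which $R=y-tM$ can be fitted in dimension $2d'$ with
$$\|q_i\|^2\le(\varsigma(t)+\eta)\tau,\qquad\|P_S\|^2\le(\varsigma(t)+\eta)\tau.$$
This holds for all items $i$ and all sets $S$ of at most $m$ users at pairwise graph distance greater than $2L$.

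*Proof:* Write $\varsigma=\varsigma(t)$. If $\varsigma=0$, then $R=0$ and there is nothing to prove. Otherwise choose $L\ge2$ with $\varsigma L/(L-1)<\varsigma+\eta$.

*Removing short cycles.* Two cycles of length at most $4L$ that share a vertex span $v\le8L$ vertices and at least $v+1$ edges. The expected number of such subgraphs is $O(\sum_{v\le 8L} n^v\pi^{v+1})=n^{-1+o(1)}$. Hence the cycles of length at most $4L$ are vertex-disjoint. Delete one edge from each. The resulting graph $\Omega'$ has girth greater than $4L$, and each vertex has lost at most one edge.

*Tree vectors.* For a vertex $v$ and $1\le j\le L$, define $z_j(v)\in\mathbb R^n$ as follows. At a vertex at distance $j$ from $v$ in $\Omega'$, its entry is the product of $R$ along the shortest path. All other entries are zero.

By (T1) and the boundedness of $R$, the squared norm $\|z_j(v)\|^2$ is $(1+o(1))\varsigma^{2j}$ times an alternating product of $j$ factors $D_1,D_2$. The first factor is $D_1$ for a user and $D_2$ for an item. Paths with a prescribed first edge carry an $O(\tau^{-2})$ fraction of this squared norm. Define the unit vectors
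$$h_v=\frac1{\sqrt L}\sum_{j=1}^L\frac{z_j(v)}{\|z_j(v)\|}.$$

Let $(u,i)\in\Omega'$. Since the graph is bipartite, the distances from $u$ and $i$ to any vertex of their component differ by one. For $1\le j<L$,
$$\langle z_{j+1}(u),z_j(i)\rangle=(1+o(1))R_{ui}\|z_j(i)\|^2,$$
$$\|z_{j+1}(u)\|=(1+o(1))\,\varsigma\sqrt{D_1}\,\|z_j(i)\|.$$
The same identities hold with $u,i$ exchanged and $D_2$ in place of $D_1$. Summing over $j$,
$$\langle h_u,h_i\rangle=(1+o(1))\frac{L-1}{L}\cdot\frac{R_{ui}}{\varsigma\tau}. \tag{10}$$

For a deleted edge $(u,i)$, we claim $\langle h_u,h_i\rangle=O(1/\tau)$. Let $w$ lie in both supports. The three shortest paths between $u,i,w$ have at most $4L$ edges in total, so they form a tree. Hence the path from $u$ to $w$ starts toward $i$, or the path from $i$ to $w$ starts toward $u$. Each alternative prescribes a first edge, and Cauchy–Schwarz proves the claim.

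*Reducing the dimension.* Let $\Gamma$ be a $d'\times n$ matrix with independent $\mathcal N(0,1/d')$ entries. Give vertex $v$ the embedding
$$\sqrt{\varsigma\tau L/(L-1)}\;\Gamma h_v.$$
Applying (T4) to two-dimensional subspaces shows that $\Gamma$ changes every $\langle h_v,h_w\rangle$ by $O(\sqrt{\log n/d'})=o(1/\tau)$. For an admissible $S$, the vectors $h_u$, $u\in S$, have disjoint supports and are thus orthonormal. By (T4), their images form a matrix of norm $1+o(1)$, simultaneously for all such $S$. Both norm bounds therefore hold with slack of order $\tau$.

By (10), the fitting error is uniformly $o(1)$ on $\Omega'$. It is $O(1)$ on deleted edges. Each user's error vector thus has norm $o(\tau)$. Fit these errors by Lemma 4 in $d'$ further coordinates. This adds $o(\tau)$ to each bound. ∎

*Lemma 6:* Let $G\succeq0$ have unit diagonal and effective rank $r$.

(a) For $b\le n^{0.3}$, the matrix $M$ has a factorization in dimension $k$ with $\Lambda_b\le(2c_0+o(1))\sqrt{b/r}+o(\tau)$. Here $c_0$ is the largest row norm of $Q_0$, and $c_0=1$ under Assumption 3(i).

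(b) Under Assumption 3(i), for fixed $t$ and $b\le m$, the array $y-tM$ can be fitted in dimension $2d'$ with $\Lambda_b\le2\tau(\varsigma(t)+o(1))$. If $G=I$, this holds for all $b\le n^{0.3}$.

(c) For every $b$, there is an interpolant with $\Lambda_b^2\le C\tau^2\max(1,b/m)$.

*Proof:* Fix a constant $L\ge2$. Call a batch *spread* if the users of its samples are at pairwise distance greater than $2L$. Balls of constant radius meet $n^{o(1)}$ edges, so a batch fails to be spread with probability at most $b^2n^{-1+o(1)}$.

A $b\times b$ Gram matrix has norm at most $b$ times its largest diagonal entry. For $b\le n^{0.3}$, batches that are not spread therefore contribute only $o(1)$ times that entry to the expected norm.

On a spread batch with user set $S$,
$$\|K_B^U\|\le\max_i\|q_i\|^2,\qquad\|K_B^I\|\le\|P_S\|^2. \tag{11}$$
The second bound holds because entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm.

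Choose unit vectors $\gamma_i\in\mathbb R^{n_2}$ with Gram matrix $G$. For every batch,
$$\|K_B^I\|=\Big\|\sum_{(u,i)\in B}p_up_u^\top\otimes\gamma_i\gamma_i^\top\Big\|. \tag{12}$$
Also, replacing $(P,Q)$ by $(aP,Q/a)$ and optimizing over $a>0$ gives
$$\Lambda_b\le2\sqrt{\mathbb E\|K_B^U\|\;\mathbb E\|K_B^I\|}, \tag{13}$$
where the right side is evaluated before rescaling.

(a) Take $(P_0,Q_0)$. Averaged over all user–item pairs, the summand in (12) is $I_k\otimes n_2^{-1}\sum_i\gamma_i\gamma_i^\top$, which has norm $1/r$. Apply (T3) first to the draw of $\Omega$, using $N/r\ge D_2\gg\log n$, and then to the draw of $B$. For each $\eta>0$, this gives $\mathbb E\|K_B^I\|\le(1+\eta)b/r+C_\eta\log n$.

By (11), $\mathbb E\|K_B^U\|\le c_0^2+o(1)$. Now use (13) and $\log n=o(\tau^2)$. The squared norm of row $i$ of $Q_0$ is the mean square of column $i$ of $M$, which gives the value of $c_0$.

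(b) Combine Lemma 5 with (11), and let $\eta\to0$. If $G=I$, then $K_B$ is diagonal on spread batches, so Lemma 5 is needed only for $|S|=1$.

(c) Apply Lemma 4 with $R=y$ and $\lambda=C\tau$. The matrix $K^U_B$ is block diagonal by user, so $\|K^U_B\|\le2\lambda$ for every batch. At batch size $b_0=\min(b,m)$, (11) gives $\mathbb E\|K^I_B\|\le3\lambda$.

For size $b$, average the sum in (12) over sub-batches of size $b_0$. Jensen's inequality gives $\mathbb E\|K^I_B\|\le3\lambda b/b_0$. Now apply (13). ∎

### E. From Nuclear Norm to Test Error

*Lemma 7:* If $\sigma=0$, then interpolants with $\|X\|_*=o(n\tau)$ satisfy $\mathrm{MAE}(X)\to0$.

*Proof:* Let $\varepsilon$ be a matrix of independent random signs. Symmetrization, the contraction inequality, and (T2) give
$$\mathbb E\sup_{\|V\|_*\le1}\Big|\sum_{u,i}(\pi-A_{ui})|V_{ui}|\Big|\le4\,\mathbb E\|\varepsilon\circ A\|=O(\tau).$$
The matrix $X-M$ vanishes on $\Omega$. Its nuclear norm is $o(n\tau)$, since $\|M\|_*=O(n)$. By Markov's inequality, $\pi\sum_{u,i}|X_{ui}-M_{ui}|=o(n\tau^2)=o(N)$ in probability. ∎

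### F. Proofs of the Main Results

*Proof of Theorem 2:* (i) Insert Lemma 6(c) into (4). The resulting bound is $Cr\tau^2\max(1/b,1/m)$, and $m\gg b^*=r\tau^2$.

(ii) Lemma 6(a) gives $\Lambda_b=o(\tau)$ for a flattest interpolant. Lemma 2(a) then gives $\|\hat X\|_*=o(n\tau)$, so Lemma 7 applies. ∎

*Proof of Theorem 1:* The case $\alpha=\infty$ follows from Theorem 2(i). Let $\alpha<\infty$, so that $b\le m$ for large $n$.

The function $\varphi_\alpha$ in (3) has the unique minimizer $t^*$. For $\sigma=0$ and $\alpha\ne1$, this is immediate. For $\sigma>0$, the function is strictly convex, and zero is its minimizer exactly when $\sqrt\alpha\ge(1+\sigma^2)^{-1/2}$. Otherwise the minimizer solves $(1-t)/\varsigma(t)=\sqrt\alpha$, which gives the stated formula.

Multiply both factors in Lemma 6(a) by $\sqrt{t^*}$. Concatenate them with the embeddings of Lemma 6(b) for $t=t^*$. Concatenation adds the scores and adds the matrices $K$. We obtain an interpolant of dimension at most $d$ with
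$$\Lambda_b\le2\tau\varphi_\alpha(t^*)+o(\tau). \tag{14}$$
Every flattest interpolant therefore satisfies (14). By Lemma 3, its overlap is bounded and satisfies $\varphi_\alpha(\omega)\le\varphi_\alpha(t^*)+o(1)$. Hence $\omega\to t^*$.

Now let $\sigma=0$ and $\alpha<1$. Then (14) reads $\Lambda_b\le2\tau\sqrt\alpha+o(\tau)$, and $\omega\to1$. The second bound in (5) gives $\mathsf p=o(\tau)$. Since $\mathsf q=O(\tau)$, we have $\|\hat X\|_*=o(n\tau)$, and Lemma 7 applies. ∎

*Proof of Corollary 1:* Here $r=n_2$. Concatenating Lemma 6(a) with Lemma 6(b) at $t=1$ gives $\Lambda_b\le2\tau\sigma+o(\tau)$. The last statement of Lemma 3 gives $\varsigma(\omega)\le\sigma+o(1)$, so $\omega\to1$. If $\sigma=0$, apply Lemmas 2(a) and 7. ∎

*Proof of Corollary 2:* Keep only the derivatives with respect to $p_u$, $e_i$, and $c$. This can only decrease $K$ in the positive semidefinite order, and it yields the kernel of model (1) with $f_i\equiv1$. Equality holds when $W=0$ and $\phi_\vartheta\equiv0$, and every $(P,Q)$ can be realized in that way.

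The two models thus have the same infimum of $\Lambda_b$. Moreover, the pair $(P,Q)$ of a flattest deep model is flattest for model (1) with $f_i\equiv1$. That model has $G=(I+\mathbf 1\mathbf 1^\top)/2$, which satisfies Assumption 3(ii) with $r\to2$. Apply Theorem 1. ∎

*Proof of Theorem 3:* The matrix $K$ is a sum of two kernels of the form (2). The ID branch has $G=I$. The content branch has $G=FF^\top$ and embeddings $(a_u,Wf_i)$. Applying (4) to the content branch gives
$$\frac{\|X^c\|_F^2}{n_1n_2}\le\frac{C\Lambda_b^2}{b}.$$

Compare with interpolants that have $a_u=0$ and $W=0$, for which the content kernel vanishes. For $b\le n^{0.3}$, use $(P_0,Q_0)$ in the ID branch. Its kernel has bounded entries and is diagonal on spread batches, so $\Lambda_b=O(1)$. For $b>n^{0.3}$, Lemma 6(c) gives $\Lambda_b^2/b\le C\tau^2/m=o(1)$. This proves the bound on $\hat X^c$.

When $b\le n^{0.3}$, Lemma 2(a) applied to each branch gives $\|\hat X\|_*=O(n)$. Lemma 7 completes the proof. ∎
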